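# Online scheduling with preempting on jobs with exponential penalties of different bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online preemptive scheduling on one machine when a job with flow time $F$ pays $sx^F$. The weight $s>0$ is arbitrary, the base $x\ge 2$ comes from a known finite set, and release and processing times are integers. We ask how much faster than the offline optimum the machine must run to achieve a constant competitive ratio. We first show that the naïve algorithm needs speed at least $\Lambda=\log x_{\max}/\log x_{\min}$. We then give a better algorithm and a lower bound, which place the threshold speed between $L$ and $(\sqrt L+1)^2$ for an explicit function $L$ of the bases. For the bases $2,3,\dots,X$, the threshold is $(1+o(1))\log_2\log_2X$. Finally, a modification of the naïve algorithm shows that the threshold is exactly $L$ for up to three bases. For two bases it is $\min\{\Lambda,2\}$. Allowing linear penalties as well adds $1$ to each of these bounds on the threshold.

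## 1 Introduction

An online scheduler receives jobs over time and pays a penalty for each one. The penalty grows with the job's flow time, the time from its release to its completion. An operating system kernel is the standard example. Tang, Sheriff and Wang [1] observed that a linear penalty describes interactive processes poorly, and proposed giving such jobs an exponential penalty $sx^F$. In their model, all exponential jobs have the same base $x$.

Users do not lose patience with every process at the same rate: a delay in audio becomes intolerable sooner than a delay in redrawing a window. A common base cannot express this, because the ratio between two waiting jobs' penalties never changes. We ask what happens when the bases differ, so that one job can overtake another. Any two distinct bases turn out to rule out a constant competitive ratio at unit speed. The question is therefore how much extra speed a given set of bases requires.

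For integer release and processing times and a known finite set of bases, we determine this threshold up to a factor that tends to $1$ as the threshold grows. We determine it exactly for at most three bases, and for any number of bases that are close together or far apart. Some examples follow.

| Penalties allowed | Threshold speed |
|---|---|
| bases $2,3$ | $\log_23$ |
| bases $2,4$ | $2$ |
| bases $2,4,8$ | $9/4$ |
| bases $2,8,512$ | $3$ |
| bases $2,3,\dots,X$ | $(1+o(1))\log_2\log_2X$ |
| one base and linear penalties, as in [1] | $2$ |

## 2 Related Works

### 2.1 Scheduling with Linear and Exponential Penalties

Tang, Sheriff and Wang [1] work at unit speed with one base $x\ge2$. They show that always running the job with the largest current penalty performs badly when linear jobs are present. They then give exponential jobs priority and state a competitive ratio of $n\log(Mn/s_{\min})$. Here $n$ is the number of jobs, $M$ is the largest linear weight, and $s_{\min}$ is the smallest exponential weight. We extend their model and reuse their priority for exponential jobs in Section 4.2. Our proofs do not depend on their bounds.

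### 2.2 Online Scheduling with General Cost Functions

Im, Moseley and Pruhs [2] consider penalties $w_jg(F_j)$ with a common nondecreasing function $g$. They show that speed $2+\varepsilon$ suffices for a constant ratio, and that speed below $7/6$ does not suffice for some $g$. They also show that no constant speed suffices when each job may have its own arbitrary cost function. Our lower bound shows that this already happens for exponentials, and finds the rate at which the required speed grows. Its basic device, making earlier work irrelevant by releasing more expensive jobs, is a familiar one in online lower bounds.

For job-dependent costs that are concave and differentiable, speed $1+\varepsilon$ suffices, by Angelopoulos, Lucarelli and Nguyen Kim Thang [3]. Etesami [4] treats job-dependent costs under a monotonicity assumption, and convex costs with guarantees that depend on their curvature. We know of no earlier speed threshold for mixtures of exponentials.

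For linear penalties alone, no constant ratio is possible at unit speed, either deterministically [5] or with randomization [6]. We use the following result of Becchetti et al. [7]: Highest Density First (HDF), which runs the job with the largest ratio of weight to processing time, is $(1+1/\varepsilon)$-competitive at speed $1+\varepsilon$. We also use their conversion from fractional to integral cost in Section 4.2.

### 2.3 Online Scheduling to Minimize the Maximum Delay Factor

Chekuri and Moseley [8] give a broadcast algorithm that ignores a request until its delay factor is comparable to the worst seen so far. Earlier, Bender, Chakrabarti and Muthukrishnan [9] set deadlines for maximum stretch from the offline optimum of the jobs seen so far. Our algorithm in Section 3.2 combines these two ideas. The new part is the bound on how much work can finish waiting in a given interval.

We also use the classical **interval criterion** [10]. Jobs with given time windows can be completed preemptively at speed $\sigma$ if and only if, for every interval $I$, the jobs whose windows lie in $I$ have total processing time at most $\sigma|I|$. In that case Earliest Deadline First completes them.

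## 3 Description & Analysis

Fix bases $x_1>\dots>x_k\ge2$, known to the algorithm. Write
$$\lambda_i=\ln x_i,\qquad y_{il}=\lambda_i/\lambda_l,\qquad \Lambda=y_{1k}.$$
Job $j$ has an integer release time $r_j\ge0$ and an integer processing time $p_j\ge1$. All its data are revealed at $r_j$. We write $p(J)$ for the total processing time of a set $J$ of jobs.

An exponential job of class $i$ has a weight $s_j>0$ and pays $P_j=s_jx_i^{C_j-r_j}$ if it completes at time $C_j$. We write $\lambda(j)=\lambda_i$ for such a job. A linear job has a weight $w_j>0$ and pays $w_j(C_j-r_j)$. The goal is to minimize the total penalty.

The online machine has speed $\sigma$. We compare it with the offline optimum $\mathrm{OPT}$ at speed $1$, whose quantities are starred. Randomized algorithms face an oblivious adversary. The threshold $\sigma_{\exp}$ is the infimum of the speeds that allow a constant ratio on exponential jobs. The threshold $\sigma_{\mathrm{mix}}$ is defined in the same way with linear jobs also allowed. Constants may depend on the bases and the speed unless we say otherwise.

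We let a machine divide its speed among jobs. This is only a convenience: running the shares in turn within each unit interval delays completions by less than $1$, which costs a constant factor. The optimum for a union of two job sets is at least the sum of their optima. So if we divide the penalty types into two groups, the threshold is at most the sum of the groups' thresholds. We call this **splitting**. Splitting off the linear jobs and running HDF on them gives $\sigma_{\mathrm{mix}}\le\sigma_{\exp}+1$.

We now define $L$. For $D\ge0$, put $c_{ii}(D)=1$ and
$$c_{il}(D)=\min\Big\{1,\frac{D}{y_{il}-1}\Big\}\qquad(l>i).$$
Call a nonnegative vector $(a_1,\dots,a_k)$ *admissible* if
$$\sum_{l\ge i}a_l\,c_{il}(D)\le1+D\qquad\text{for all }i\text{ and all }D\ge0.\tag{1}$$
Let $L$ be the largest value of $\sum_l a_l$ over admissible vectors.

Informally, $a_l$ is the rate at which an adversary releases urgent work of class $l$. If the largest penalty grows like $x_i^t$, a class $l$ job that was urgent $v$ time units ago can now wait another $(y_{il}-1)v$. Condition (1) says that the work released in the last $u$ time units and due in the next $Du$ fits on a unit-speed machine.

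We can compute $L$ by setting, for $i=k,\dots,1$,
$$a_i=\min_{D\ge0}\Big[1+D-\sum_{l>i}a_lc_{il}(D)\Big].\tag{2}$$
Let $D_i$ attain this minimum. Then (1) holds, with equality at $D=D_i$. We have $a_k=1$, so $L\ge 1$. Each earlier $a_i$ is nonnegative by condition (1) for $i+1$, because $c_{il}\le c_{i+1,l}$.

To see that (2) is optimal, note that any admissible $a'$ satisfies
$$\sum_{l\ge i}a'_l\le1+D_i+\sum_{l>i}a'_l\big(1-c_{il}(D_i)\big),$$
with equality for $a'=a$. The coefficients $1-c_{il}(D_i)$ are nonnegative and nondecreasing in $l$. The last sum is therefore a nonnegative combination of the tail sums of $a'$ that start after $i$. By downward induction, $a$ maximizes every tail sum. From now on, $a$ denotes the vector (2).

**Theorem 1.** *In the model above, the following hold for every finite set of bases.*

*(a) For $0<\varepsilon\le1$, a deterministic algorithm with speed $(1+\varepsilon)(\sqrt L+1)^2$ is $O(\varepsilon^{-3})$-competitive on exponential jobs. The hidden constant is absolute.*

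*(b) At any fixed speed below $L$, every randomized algorithm has ratio $e^{\Omega(n)}$ on instances with at most $n$ exponential jobs of unit length. If linear jobs of unit length are also allowed, the ratio is $\Omega(n)$ at any fixed speed below $L+1$.*

*Consequently $L\le\sigma_{\exp}\le(\sqrt L+1)^2$ and $L+1\le\sigma_{\mathrm{mix}}\le\sigma_{\exp}+1$.*

### 3.1 Naïve Algorithm

The naïve algorithm runs the job whose current penalty is largest. We claim that for $k\ge 2$, its ratio is unbounded at every speed $\sigma<\Lambda$.

*Proof.* Choose positive integers $p,q$ with $\sigma\le p/q<\Lambda$. Put $\mu=1-p/(q\Lambda)>0$, and let $T$ be a large multiple of $q$. At time $0$, release a class 1 job of weight $1$ and length $\lfloor\mu T\rfloor$. At each time $r=0,q,\dots,T-q$, release a class $k$ job of weight $x_1^{r+q}$ and length $p$.

Throughout $[r,r+q)$, the class $k$ job released at $r$ is unfinished and has a larger penalty than the class 1 job. So the class 1 job does not start before $T$, and it pays at least $x_1^{T+\lfloor\mu T\rfloor/\sigma}$.

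Now give the class 1 job deadline $T$, and give the class $k$ job released at $T-v$ deadline $T+(\Lambda-1)v$. A job that meets its deadline pays at most $x_1^{T+q}$. For $u,z\ge0$, the class $k$ jobs with windows in $[T-u,T+z]$ have total length at most
$$\frac pq\min\Big\{u,\frac z{\Lambda-1}\Big\}\le\frac pq\cdot\frac{u+z}{\Lambda}=(1-\mu)(u+z).$$
The class 1 job counts only if $u\ge T$, and then adds at most $\mu(u+z)$. By the interval criterion, $\mathrm{OPT}\le(T+1)x_1^{T+q}$. The ratio tends to infinity with $T$. ∎

### 3.2 A Better Competitive Algorithm

The naïve algorithm spends its speed on jobs that later arrivals make negligible. We instead leave each job alone until further waiting would be expensive compared with the optimum so far. Set
$$\alpha=1+1/\sqrt L,\qquad\rho=(1+\varepsilon)\alpha,\qquad\gamma=\varepsilon/4.$$

For $t$ after the first release, let $\theta(t)$ be the minimum of $\max_j(\ln P_j+\gamma r_j)$ over unit-speed schedules of the jobs released strictly before $t$. The term $\gamma r_j$ lets the algorithm gradually forget old jobs. The function $\theta$ is known online, is nondecreasing, and is constant on $(m,m+1]$ for each integer $m$.

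For $t>r_j$, define
$$f_j(t)=\frac{\theta(t)-\ln s_j-\gamma r_j}{\lambda(j)},\qquad\delta_j(t)=r_j+\frac{f_j(t)}{\rho}.$$
By the definition of $\theta$, some unit-speed schedule completes every job released before $t$ by time $r_j+f_j(t)$.

**The algorithm.** Job $j$ *ripens* at the first time $\tau_j>r_j$ with $\tau_j\ge\delta_j(\tau_j)$. It then receives the deadline $d_j=r_j+\alpha(\tau_j-r_j)$. The machine runs Earliest Deadline First on the ripe jobs.

The difference $t-\delta_j(t)$ starts negative, jumps only downward, and tends to infinity. So $\tau_j$ exists and $\delta_j(\tau_j)=\tau_j$. It follows that
$$\delta_j(t)=\tau_j+\frac{\theta(t)-\theta(\tau_j)}{\rho\lambda(j)}\qquad(t>r_j).\tag{3}$$
Since $\delta_j(t)\ge t$ until the job ripens,
$$\theta(\tau_j)-\theta(t)\le\rho\lambda(j)(\tau_j-t)\qquad(r_j<t\le\tau_j).\tag{4}$$
Also, for all $t$ and all $b\le d$,
$$p\big(\{j: b\le r_j<t,\ \delta_j(t)\le d\}\big)\le\rho(d-b).\tag{5}$$
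Indeed, each of these jobs has $r_j+f_j(t)\le r_j+\rho(d-r_j)\le b+\rho(d-b)$, so they all fit in $[b,b+\rho(d-b)]$ at unit speed.

The main step is to bound how much work can be released and ripen within an interval.

**Ripening lemma.** *Let $J$ be a set of jobs released at or after time $T_0$. For $1\le l\le k$, let $T_l$ be the maximum of $T_0$ and the ripening times of the jobs in $J$ of classes $1,\dots,l$. Then*
$$p(J)\le\rho\sum_{l=1}^ka_l(T_l-T_0).$$

*Proof.* We induct on $|J|$, keeping the whole instance, and hence $\theta$, fixed. The empty set is trivial. Raising $T_0$ to the first release time in $J$ does not increase the right side, so assume that a job of $J$ is released at $T_0$. Write $T=T_k$.

#### Case 1: Some $t\in(T_0,T)$ lies in no interval $(r_j,\tau_j)$ with $j\in J$

Divide $J$ into the jobs with $\tau_j\le t$ and the jobs with $r_j\ge t$. Both parts are nonempty. By induction, their total lengths are at most
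$$\rho\sum_la_l\big(\min\{T_l,t\}-T_0\big)\qquad\text{and}\qquad\rho\sum_la_l\max\{T_l-t,0\}.$$
These add up to the claimed bound.

#### Case 2: Every $t\in(T_0,T)$ lies in such an interval

Let $u_i=T_i-T_{i-1}$, and define the nonincreasing step function $\nu$ by $\nu=\lambda_i$ on $(T_{i-1},T_i]$. A class $l$ job of $J$ ripens by $T_l$, so $\nu\ge\lambda(j)$ on $(r_j,\tau_j]$ for every $j\in J$.

Starting at any $t\in(T_0,T)$, choose $j\in J$ with $r_j<t<\tau_j$, move to $\tau_j$, and repeat until reaching $T$. Summing (4) along these moves gives
$$\theta(T)-\theta(t)\le\rho\int_t^T\nu\qquad(T_0<t\le T).\tag{6}$$

Now put
$$z=\sum_iD_iu_i,\qquad m_l=\sum_{i\le l}c_{il}(D_i)u_i,\qquad S=\{j\in J:\delta_j(T)\le T+z\}.$$
Note that $m_l\le T_l-T_0$. The set $S$ is nonempty, since it contains a job that ripens at $T$. By (5) and the equality in (1) at each $D_i$,
$$p(S)\le\rho\sum_i(1+D_i)u_i=\rho\sum_iu_i\sum_{l\ge i}a_lc_{il}(D_i)=\rho\sum_la_lm_l.\tag{7}$$

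We claim that $S$ contains every job $j\in J$ of class at most $l$ with $\tau_j\ge T_l-m_l$. Such a job has $\lambda(j)\ge\lambda_l$ and $\tau_j\le T_l$. By (3) and (6),
$$\delta_j(T)-T\le\int_{\tau_j}^T\Big(\frac\nu{\lambda_l}-1\Big)\le\int_{T_l-m_l}^{T_l}\Big(\frac\nu{\lambda_l}-1\Big).$$
The second inequality holds because the integrand is nonnegative up to $T_l$ and nonpositive afterward.

The integrand is also nonincreasing. So the last integral is at most the integral over any other subset of $(T_0,T_l]$ of measure $m_l$. Choose a subset with measure $c_{il}(D_i)u_i$ in the $i$th step, for each $i\le l$. Then
$$\delta_j(T)-T\le\sum_{i\le l}(y_{il}-1)c_{il}(D_i)u_i\le z,$$
which proves the claim.

Removing $S$ therefore lowers each $T_l$ by at least $m_l$. By induction, $p(J\setminus S)\le\rho\sum_la_l(T_l-m_l-T_0)$. Adding (7) completes the proof. ∎

*Proof of Theorem 1(a).* We first show that every deadline is met. Consider the jobs with $[\tau_j,d_j]\subseteq[b,d]$. By the ripening lemma, those released at or after $b$ have total length at most $\rho L(d-b)$.

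For a job released before $b$, we have $(\alpha-1)(b-r_j)\le d_j-\tau_j\le d-b$. So $r_j\ge b'$, where $b'=b-(d-b)/(\alpha-1)$. Moreover $f_j(b)\le f_j(\tau_j)=(\rho/\alpha)(d_j-r_j)$, which gives
$$r_j+f_j(b)\le b'+\frac\rho\alpha(d-b').$$
All these jobs can meet the deadlines $r_j+f_j(b)$ at unit speed. Their total length is therefore at most $(\rho/\alpha)(d-b')=\rho(d-b)/(\alpha-1)$. By the interval criterion, the algorithm meets all its deadlines at speed
$$\rho\Big(L+\frac1{\alpha-1}\Big)=(1+\varepsilon)(\sqrt L+1)^2.$$

Next we bound the penalty. Let $\theta_m$ be the value of $\theta$ on $(m,m+1]$. Suppose job $j$ ripens in this interval and was released at $m-u$, where $u\ge0$ is an integer. It completes by $d_j$, and $(\rho-\alpha)\lambda(j)\ge\varepsilon\ln2\ge2\gamma$. Hence
$$\ln P_j\le\theta_m-\gamma r_j-(\rho-\alpha)\lambda(j)(\tau_j-r_j)\le\theta_m-\gamma m-\gamma u.$$
By (5) with $t=d=m+1$ and $b=m-u$, there are at most $\rho(u+1)$ such jobs. Summing over $u$ and $m$, the total penalty is at most
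$$\frac{\rho}{(1-e^{-\gamma})^2}\sum_me^{\theta_m-\gamma m}.$$

The optimal schedule is a candidate in the definition of $\theta$, so
$$e^{\theta_m-\gamma m}\le\sum_{j:\,r_j\le m}P_j^*e^{-\gamma(m-r_j)}.$$
The sum over $m$ is thus at most $\mathrm{OPT}/(1-e^{-\gamma})$. Since $\rho\le4$, the ratio is at most $4(1-e^{-\varepsilon/4})^{-3}$. ∎

### 3.3 A Lower Bound for Every Algorithm

We release one stream of jobs per class and raise the weights on nested time scales. The algorithm must keep up with each stream, because the input might end at any time. The optimum knows when the input ends and postpones the jobs that have become negligible by then.

*Proof of Theorem 1(b).* Let $\chi=1$ if linear jobs are allowed and $\chi=0$ otherwise. We regard linear jobs as class $k+1$. Given $\sigma<L+\chi$, fix $\varepsilon\in(0,1)$ with
$$\sigma<(1-\varepsilon)L+\chi-(k+2)\varepsilon.$$
Let $N\ge2\sigma/\varepsilon$ be a large integer constant, and let the integer $B$ tend to infinity. Put $b_i=N^{2(k+1-i)}B$ for $1\le i\le k+1$. An *$i$-block* is an interval $[qb_i,(q+1)b_i)\subseteq[0,b_1)$ with $q$ an integer. The total number $Q$ of blocks does not depend on $B$.

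With $\lambda_{k+1}=0$, define
$$\phi(t)=\sum_{m=1}^k(\lambda_m-\lambda_{m+1})\,b_{m+1}\lfloor t/b_{m+1}\rfloor.$$
This function is constant on each $(k+1)$-block and rises by at least $\lambda_kB$ from one such block to the next. For integers $r\le t$ and $i\le k$, keeping only the terms with $m\ge i$ gives
$$\phi(t)-\phi(r)\ge\lambda_i(t-r-b_{i+1}).\tag{8}$$
If $t$ is the last integer of an $i$-block containing $r$, then
$$\phi(t)-\phi(r)\le\lambda_i(t-r).\tag{9}$$
Here the terms with $m<i$ do not change, and for $m\ge i$ the remainder of $t$ modulo $b_{m+1}$ is as large as possible.

At each integer $r\in[0,b_1)$ and for each $i\le k$, release
$$\lfloor(1-\varepsilon)a_i(r+1)\rfloor-\lfloor(1-\varepsilon)a_ir\rfloor$$
unit jobs of class $i$ with weight $\exp(\phi(r)-\lambda_iNb_{i+1})$. This number is $0$ or $1$, because (1) at $D=0$ gives $a_i\le1$. If $\chi=1$, also release a unit linear job of weight $e^{\phi(r)}$. There are at most $n=(k+1)b_1=\Theta(B)$ jobs. Let $I_t$ be the instance formed by the jobs released up to and including the integer time $t$.

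**The optimum.** We claim that every job of $I_t$ can be given penalty at most $e^{\phi(t)}$, so that
$$\mathrm{OPT}(I_t)\le ne^{\phi(t)}.\tag{10}$$
An exponential job of class $l$ released at $r$ achieves this if it meets the deadline
$$r+Nb_{l+1}+\frac{\phi(t)-\phi(r)}{\lambda_l}.$$
Give each linear job in the $(k+1)$-block containing $t$ a deadline one unit after its release. Run the older linear jobs after all other jobs. They finish by time $2n$, and each pays at most $2ne^{\phi(t)-\lambda_kB}\le e^{\phi(t)}$ for large $B$.

We check the interval criterion on $[t-u,t+z]$, where $u\ge0$. If the interval contains no window of an exponential job, it contains only disjoint unit windows and the criterion holds. Otherwise let $i$ be the smallest class with a window inside it. By (8), that window ends no earlier than $t+(N-1)b_{i+1}$, so $z\ge(N-1)b_{i+1}$.

Again by (8), an exponential job of class $l>i$ released at $t-v$ has its window inside the interval only if $v\le u$ and $(y_{il}-1)v\le z+y_{il}b_{i+1}$. At most $B\le b_{i+1}$ linear jobs have deadlines. So the number of windows inside the interval is at most
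$$(1-\varepsilon)\Big[a_iu+\sum_{l=i+1}^{k}a_l\min\Big\{u,\frac z{y_{il}-1}\Big\}\Big]+Cb_{i+1},$$
where $C$ depends only on the bases. The bracket is at most $u+z$, by (1) with $D=z/u$, or trivially if $u=0$. Choosing $N$ with $\varepsilon(N-1)\ge C$ makes the total at most $u+z$. This proves (10).

**The algorithm.** Call an $i$-block *neglected* if, at its right endpoint, more than $\varepsilon b_i$ units of work remain on the class $i$ jobs released in it. If no block were neglected, the work done by time $b_1$ would be at least
$$\big((1-\varepsilon)L+\chi-(k+1)\varepsilon\big)b_1-k,$$
which exceeds $\sigma b_1$ for large $B$. So every run neglects some block, and some fixed $i$-block is neglected with probability at least $1/Q$.

Let $t$ be the last integer in that block. The algorithm cannot distinguish $I_t$ from the full instance before time $t+1$, so it neglects the block with the same probability on $I_t$. Suppose that it does.

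#### Case 1: The neglected jobs are exponential

One of them finishes no earlier than $t+\varepsilon b_i/\sigma$. By (9) and $Nb_{i+1}=b_i/N$, the logarithm of its penalty is at least
$$\phi(t)+\lambda_ib_i\Big(\frac\varepsilon\sigma-\frac1N\Big)\ge\phi(t)+\frac{\varepsilon\lambda_ib_i}{2\sigma}.$$
By (10), the expected penalty is $e^{\Omega(n)}\,\mathrm{OPT}(I_t)$.

#### Case 2: The neglected jobs are linear

At least $\varepsilon B/2$ of them are still unfinished at time $t+1+\varepsilon B/(2\sigma)$. Together they pay at least $\varepsilon^2B^2e^{\phi(t)}/(4\sigma)$. By (10), the expected penalty is $\Omega(n)\,\mathrm{OPT}(I_t)$. This case arises only when $\chi=1$. ∎

### 3.4 Many Bases

**Corollary 2.** *Let $Z=\log_2\Lambda\ge2$. Every finite set of bases has $\sigma_{\exp}\le Z+O(\sqrt Z)$. For the bases $2,3,\dots,X$, where $Z=\log_2\log_2X$, we also have $\sigma_{\exp}\ge Z-O(\log Z)$. The hidden constants are absolute.*

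*Proof.* Put $z_l=\log_2y_{1l}\in[0,Z]$. Define the nonincreasing function $\kappa_D(w)=\min\{1,D/(2^w-1)\}$ for $w>0$, with $\kappa_D(0)=1$. Then $c_{il}(D)=\kappa_D(z_l-z_i)$. With $H_2$ denoting binary entropy,
$$\int_0^\infty\kappa_D(w)\,dw=\int_0^1\log_2\Big(1+\frac Dv\Big)dv=(1+D)\,H_2\Big(\frac1{1+D}\Big)\le1+D,\tag{11}$$
and equality holds at $D=1$.

For any real $z\le Z$, apply (1) with $D=1$ to the first class $i$ with $z_i\ge z$. This gives
$$\sum_{l:\,z_l\ge z}a_l\kappa_1(z_l-z)\le2.$$
Integrate over $z\in[-\log_2Z,Z]$. Each $a_l$ receives a coefficient of at least $\int_0^{\log_2Z}\kappa_1=2+\log_2(1-1/Z)$. Hence $L\le Z+O(\log Z)$, and Theorem 1 gives the upper bound.

For the bases $2,\dots,X$, put $m=\lceil Z\rceil$. Let $a'_l=z_l-z_{l-1}$ when $l\ge2$ and $x_l\ge m$, and let $a'_l=0$ otherwise. Each nonzero entry has the form $\log_2(\ln(x+1)/\ln x)$ with $x\ge m$, so it is at most $3/m$. Comparing the sum with the integral (11),
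$$\sum_{l\ge i}a'_lc_{il}(D)\le\frac3m+1+D.$$
So $a'/(1+3/m)$ is admissible. Its entries sum to $(Z-\log_2\log_2m)/(1+3/m)\ge Z-O(\log Z)$. ∎

For these bases, the naïve algorithm needs speed at least $\log_2X$, exponentially more than the threshold.

## 4 A Minor Modification to the Naïve Algorithm

For small $L$, the bounds in Theorem 1 are far apart. We close the gap in several cases by limiting how quickly each class can offer work to the naïve algorithm, as traffic shapers do in packet networks.

Cut each exponential job $j$ into $p_j$ unit pieces. The *level* of each piece at time $t$ is $h(t)=\ln s_j+\lambda(j)(t-r_j)$, defined for all real $t$.

**The gated algorithm.** At each integer time, each class admits one released piece of highest level among those it has not yet admitted, if there is one. Whenever the machine is free, it runs to completion an admitted, unprocessed piece of highest current level.

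**Gate lemma.** *For $D\ge0$, let*
$$G(D)=1+D+\sum_{l=2}^k\big(1-c_{1l}(D)\big).$$
*On exponential jobs, the gated algorithm has a constant ratio at speed $\sigma=G(D)+\varepsilon$ for every $\varepsilon>0$. For $D=0$, this also holds with $\varepsilon=0$.*

*Proof.* Suppose the last piece of a job starts at time $T$ with level $H$. The job pays at most $x_1e^H$. We will charge this to a job in the optimal schedule.

Call a piece *high at time $t$* if $h(t)\ge H-\lambda_1(T-t)$. A piece that is high at $t$ is high at all earlier times. Take the longest back-to-back run of pieces that ends with ours and in which every piece is high when started. If the run starts at $T-u$, it has $\sigma u+1$ pieces.

Just before the run, the machine was either idle or processing a piece that was not high when it started at $T-u-1/\sigma$. In either case, since $\sigma\ge1$, every piece of the run was admitted after $T-u-1$. So all were admitted at or after $t_0=\lfloor T-u\rfloor$.

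Put $d=T+Du$, and let $S$ be the set of all pieces with $h(d)\ge H$. It contains our piece. A class $l$ piece of the run that starts at $T-v$ has
$$h(d)\ge H-\lambda_1v+\lambda_l(v+Du).$$
It therefore belongs to $S$ unless $l\ge2$ and $v>c_{1l}(D)u$. Since each class admits at most one piece per time unit, class $l$ contributes at most $(1-c_{1l}(D))u+2$ exceptions. Thus the number $m\ge1$ of pieces of $S$ admitted at or after $t_0$ satisfies
$$m\ge(1+D+\varepsilon)u+3-2k.$$

Some of these pieces may have been released before $t_0$. For each class $l$, let $t_l\le t_0$ be the least integer such that the class admitted a piece of $S$ at every time $t_l,\dots,t_0-1$. Within a class, pieces of $S$ have priority over all others. So no class $l$ piece of $S$ was awaiting admission at $t_l-1$, and those admitted from $t_l$ onward were released at or after $t_l$.

With $t'=\min_lt_l$, at least $m+t_0-t'$ pieces of $S$ were therefore released at or after $t'$. The optimum completes one of their jobs at a time $C^*\ge t_0+m$, paying some penalty $P^*$. By the bound on $m$, the quantity $\Delta=C^*+2k-d$ is at least $\varepsilon u$. Since this job's pieces are in $S$,
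$$\ln P^*\ge H+\lambda_k\Delta-2k\lambda_1.$$

Let $\beta=\lambda_k\varepsilon/(\varepsilon+D)$ if $D>0$, and $\beta=\lambda_k$ if $D=0$. The number $C^*+2k-T=\Delta+Du$ is nonnegative and at most $\lambda_k\Delta/\beta$. So our job pays at most
$$x_1^{2k+1}P^*e^{-\beta(C^*+2k-T)}.$$
The start times $T$ for different jobs are at least $1/\sigma$ apart. Summing a geometric series for each job of the optimum bounds the ratio by $x_1^{2k+1}/(1-e^{-\beta/\sigma})$. ∎

### 4.1 Exact Thresholds

**Theorem 3.** *In the model of Section 3, we have $\sigma_{\exp}=L$ and $\sigma_{\mathrm{mix}}=L+1$ in each of the following cases.*

*(a) If $k\le2$ or $x_1\le x_k^2$, then $L=\min\{\Lambda,2\}$.*

*(b) If $k=3$, then*
$$L=\min\Big\{3,\ 1+y_{23},\ \Lambda,\ y_{12}+\frac{\Lambda-y_{12}}{\Lambda-1}\Big\}.$$

*(c) If $\sum_{l>i}1/(y_{il}-1)\le1$ for every $i$, then $L=k$. This holds, for example, when $x_i\ge x_{i+1}^3$ for all $i<k$.*

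*Moreover, if the condition in (c) fails, then $\sigma_{\exp}<k$.*

*Proof.* By Theorem 1, it suffices in each case to show that $L$ is at least the stated value and $\sigma_{\exp}$ is at most that value.

(a) We have $G(0)=k$ and $G(\Lambda-1)=\Lambda$, which gives the upper bound. For $k=1$, we have $L=1$. For $k\ge2$, the vector with first entry $1$, last entry $\min\{\Lambda,2\}-1$, and zeros elsewhere is admissible.

(b) The recursion (2) gives $a_3=1$, $a_2=\min\{y_{23},2\}-1$, and
$$L=\min_{D\ge0}\Big[1+D+a_2\big(1-c_{12}(D)\big)+\big(1-c_{13}(D)\big)\Big].$$
This piecewise linear function has its minimum at $0$, $y_{12}-1$ or $\Lambda-1$. Its value at $0$ is $1+\min\{y_{23},2\}$, which bounds $\sigma_{\exp}$ by splitting off class 1 and applying (a). At the other two points it equals $G(D)$, so the gate lemma applies. These three values give the stated formula.

(c) Under the condition, the all-ones vector is admissible, and $G(0)=k$. The example follows from $\sum_{m\ge1}1/(3^m-1)\le\sum_{m\ge1}2^{-m}=1$.

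Finally, suppose the condition fails at $i$. Apply the gate lemma to classes $i,\dots,k$ with a small $D>0$. Their threshold is at most
$$k-i+1+D\Big(1-\sum_{l>i}\frac1{y_{il}-1}\Big)<k-i+1.$$
Splitting off the other $i-1$ classes individually gives $\sigma_{\exp}<k$. ∎

### 4.2 One Base with Linear Jobs

For the model of [1], Theorem 3 gives threshold $2$. We can also find the order of the best ratio at each speed strictly between $1$ and $2$.

**Theorem 4.** *Fix one base $x\ge2$ and a speed $1<\sigma<2$. In the model of Section 3, consider instances with linear and exponential jobs in which $M\le Ks_{\min}$. The best competitive ratio, deterministic or randomized, is $\Theta(\log K)$ as $K\to\infty$.*

*Proof.* For $k=1$, the instances of Section 3.3 have $M/s_{\min}\le x^{2b_1}=e^{O(B)}$ and force ratio $\Omega(B)$. This is the lower bound.

For the upper bound, write $\sigma=(1+\eta)^2$. Run the gated algorithm on the exponential jobs at speed $1$. By the gate lemma with $D=0$, they pay $O(\mathrm{OPT})$. Let $E(t)$ be their remaining work. They are processed at rate $1$ whenever $E(t)>0$, so $E(t)\le E^*(t)$ at all times.

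Simulate HDF on the linear jobs, at speed $\eta$ while an exponential job is running and at speed $1+\eta$ otherwise. The real machine runs the simulated job, if it is still unfinished, at $1+\eta$ times the simulated speed. The total speed is at most $\sigma$.

Let $V_\xi(t)$ be the remaining simulated work on jobs with $w_j/p_j\ge\xi$. While a job is unfinished on the real machine, at least an $\eta/(1+\eta)$ fraction of it remains in the simulation. Since $w_j/p_j\le M$, the linear jobs pay at most
$$\Big(1+\frac1\eta\Big)\int_0^\infty\!\!\int_0^MV_\xi(t)\,d\xi\,dt.\tag{12}$$

Suppose $V_\xi(t)>0$, and let $b$ be the start of the current period in which $V_\xi$ is positive. Just before $b$, we have $V_\xi+E\le V^*_\xi+E^*$. During $[b,t]$ the two sides receive the same arrivals. The left side drains at rate $1+\eta$ and the right side at rate at most $1$. Therefore
$$V_\xi(t)\le V^*_\xi(t)+E^*(t)-\eta(t-b).\tag{13}$$

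Put $R=16+2\log_2K$, so that $KF^2\le2^F$ for all $F\ge R$. Let $A_\xi(t)$ be the total length of the linear jobs with $w_j/p_j\ge\xi$ released during $[t-R/\eta,t]$. If $t-b\le R/\eta$, then $V_\xi(t)\le A_\xi(t)$. Otherwise (13) gives $V_\xi(t)\le V_\xi^*(t)+E^*(t)-R$. In both cases,
$$V_\xi(t)\le V^*_\xi(t)+A_\xi(t)+E^*(t)\,\mathbf 1[E^*(t)>R].$$

We integrate the three terms over $\xi$ and $t$. The first gives at most $\mathrm{OPT}$. The second gives $(R/\eta)\sum_jw_j\le(R/\eta)\mathrm{OPT}$.

For the third, charge time $t$ to the exponential job that the optimum finishes last among those pending at $t$. Its flow time $F_j^*$ is at least $E^*(t)>R$. Each job is charged for at most $F^*_j$ time units, so its total charge is at most
$$M(F^*_j)^2\le s_jK(F^*_j)^2\le P^*_j.$$
The third term thus gives at most $\mathrm{OPT}$. By (12), the linear jobs pay $O(\eta^{-2}\log K)\,\mathrm{OPT}$. ∎

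## 5 Conclusion & Further Research

We asked how much speed an online scheduler needs when exponential penalties have different bases. For integer release and processing times and a known finite set of bases, the threshold lies between $L$ and $(\sqrt L+1)^2$. It is $(1+o(1))\log_2\log_2X$ for the integer bases up to $X$, and exactly $L$ in the cases of Theorem 3. With one base and linear jobs, the threshold is $2$. At each fixed speed strictly between $1$ and $2$, the best ratio for that mixture is logarithmic in $M/s_{\min}$.

We have not determined the exact threshold for every set of four or more bases. The ripening lemma gives the same constant $L$ as the lower bound, so the remaining gap comes from having to start jobs before they are due. It would be interesting to know whether a better waiting rule achieves threshold $L$ for every set of bases. The behavior at the threshold speed itself is also unresolved in general.
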